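# The Confidence Exponent Of Federated Averaging With Post-Optimization Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated Averaging with post-optimization (`FedAvg-PO`) trains several models independently and returns the one with the smallest validation gradient. For smooth non-negative losses and bounded variance, its known cost grows as $\Lambda^{-1}\log^2(1/\Lambda)$ in the failure probability $\Lambda$. The same holds for its centralized ancestor, the two-phase method of Ghadimi and Lan. We show that, with the other parameters fixed, the true order is $\Lambda^{-2/3}$. Three runs attain this order. No number of runs, validation size, predetermined learning rates of at most $2/L$, or distribution of the output round improves it. Under full participation, at small accuracy and small enough $\Lambda$, the bounds match in all parameters up to universal constants. We then show that the polynomial cost comes from the selection rule. When the sample losses are smooth and the candidates share their validation samples, a different rule applied to the same messages has cost polylogarithmic in $1/\Lambda$. With separate validation samples, no rule that reads only the validation gradients beats the exponent $2/3$.

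**Index Terms**

Federated learning, post-optimization, high probability guarantees, lower bounds, heavy tails.

## I. Introduction

In federated learning (FL), a server coordinates $n$ clients in order to minimize

$$f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\mathbb E_{\xi\sim\mathcal D_i}[\ell(\xi,w)].\tag{1}$$

The standard method is FedAvg [2]. In each round, $r$ sampled clients take $E$ stochastic gradient steps and the server averages their models. For non-convex $f$, the usual guarantee bounds the expected squared gradient at a randomly chosen round. A deployed model calls for more, namely an $(\varepsilon,\Lambda)$-solution: a point $\widetilde w^*$ with $\text{Prob}\{\|\nabla f(\widetilde w^*)\|^2>\varepsilon\}\le\Lambda$.

Markov's inequality gives such a point at a cost proportional to $\Lambda^{-2}$. Ramishetty and Hashemi [1] reduce this cost with `FedAvg-PO`, which brings the two-phase method of Ghadimi and Lan [3] to FL. It runs FedAvg $S$ times, estimates the gradient at each output by a sample average, and keeps the output with the smallest estimate. As a function of $\varepsilon$ and $\Lambda$, both papers bound the number of oracle calls by

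$$\mathcal O\Big(\frac{\log(1/\Lambda)}{\varepsilon^2}+\frac{\log^2(1/\Lambda)}{\varepsilon\Lambda}\Big).\tag{2}$$

The factor $1/\Lambda$ may look unavoidable, because Chebyshev's inequality is tight for sample averages [10]. However, a validation error does harm only if the list contains a poor candidate, and longer training makes that less likely. The cost of confidence can therefore be split between the two phases. This paper determines how far such a split can go.

### A. Contribution

Let $L$ be the smoothness constant, $\sigma^2$ the variance bound, and $\Delta$ a bound on $f(w_0)$. Put $\kappa=L\Delta/\varepsilon$. As in [1], client losses are non-negative and their dissimilarity is unrestricted. The statements below are for $\varepsilon$ under a threshold that does not depend on $\Lambda$, and for predetermined learning rates of at most $2/L$.

**The exact exponent (Theorem 1).** For $\Lambda\le1/\kappa$, every tuning of `FedAvg-PO` needs at least a constant times

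$$\mathcal H:=\frac{(L\Delta)^{1/3}\sigma^2}{\varepsilon^{4/3}\Lambda^{2/3}}\tag{3}$$

oracle calls, even with identical clients. For $\Lambda\le1/\kappa^2$, six runs and $\mathcal O(\Gamma\mathcal H)$ calls suffice. The factor $\Gamma$ equals $1$ under full participation and never depends on $\varepsilon$ or $\Lambda$. With a fixed number $S$ of runs, the exponent of $1/\Lambda$ is $2$ for $S=1$, is $1$ for $S=2$, and is $2/3$ for all $S\ge3$. The case $n=r=E=1$ covers the method of [3].

**A better use of the same messages (Theorem 2).** When each sample loss is smooth, an outlier shifts the validation gradients of all nearby candidates by almost the same vector. With shared validation samples, the server can discard distant candidates and choose the most *central* validation gradient in place of the smallest. This removes the factor $1/\Lambda$ from (2) and leaves the clients' procedure unchanged.

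**Separate samples do not help (Theorem 3).** If each candidate has its own validation samples, every rule that reads only the validation gradients needs $\Omega(\Lambda^{-2/3})$ calls.

### B. Related Work and Significance

**Post-optimization.** To our knowledge, (2) was the best bound for the two-phase method under bounded variance, and no matching lower bound was known. Polylogarithmic bounds for this kind of selection assume light-tailed noise [3]–[5]. Wu [6] gives Nagaev-type bounds for a single run of ordinary stochastic gradient descent (SGD) and passes to a random iterate by Markov's inequality.

**Lower bounds for SGD.** Polynomial dependence on $1/\Lambda$ is known to be necessary for single runs of SGD [7], [8]. Drori and Shamir [9] bound the dependence on $\varepsilon$ and show that a fixed iterate admits no useful stationarity guarantee. These results do not treat restarts followed by selection, where one oracle must both produce a poor candidate and make the server prefer it. Our validation noise is the three-point law familiar from Catoni [10]. The main new construction, Proposition 2, forces poor candidates under every admissible schedule and tolerates the presence of this noise during training.

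**Robust methods.** Clipping gives polylogarithmic dependence on $1/\Lambda$ by changing the training phase [7], [17]. Median-of-means validation [11], [12] does so by collecting order $\log(1/\Lambda)$ separate averages per candidate. Our lower bounds thus concern the two-phase method, not all algorithms. Our central rule is the robust distance estimator of Nemirovsky and Yudin [11], [12], which Davis et al. [13] use for confidence boosting under strong convexity. We apply it to dependent gradient estimates at different points, with one average per candidate and no convexity.

**FedAvg without bounded dissimilarity.** Proposition 1 follows the known analyses in [1], [14], [15]. We include its short proof because we also need a bound on the distance travelled.

## II. The Post-Optimization Method and Its Selection Rules

A *tuning* consists of deterministic learning rates $\eta_0,\dots,\eta_{K-1}\in(0,2/L]$ and a distribution $\mathbb P$ on $\{0,\dots,K\}$. It may depend on all problem parameters, including $\varepsilon$ and $\Lambda$. The rates need not be monotone.

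---

**Algorithm 1** `FedAvg-PO` [1], with two selection rules

**Optimization phase.** Independently for $s=1,\dots,S$:

1. Start from $w_0$. In round $k=0,\dots,K-1$, sample $r$ clients uniformly without replacement. Each takes $E$ stochastic gradient steps of size $\eta_k$ from $w_k$. Let $w_{k+1}$ be the average of their models.
2. Draw $k^*\sim\mathbb P$ independently and set $\widetilde w_s=w_{k^*}$.

**Post-optimization phase.** Every client draws $T$ fresh samples. Let $g_s$ be the average of the resulting $nT$ stochastic gradients at $\widetilde w_s$. Select $\widetilde w^*$ by one of the following rules.

- *Minimum-norm rule* [1], [3]. Minimize $\|g_s\|$.
- *Central rule.* Let $\mathcal K$ index the $\lceil S/2\rceil$ candidates closest to $w_0$. For $s\in\mathcal K$, let $R_s$ be the least $R$ such that $\|g_t-g_s\|\le R$ for more than half of the indices $t\in\mathcal K$. Minimize $R_s$.

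---

Ties are broken arbitrarily. Unless stated otherwise, all candidates *share* the validation samples, as in the formulas of [1], [3]. We speak of *separate* validation when the samples are redrawn for each candidate.

One oracle call returns one stochastic gradient at one client. The costs of one run, of validating one candidate, and of the whole method are

$$N=rEK,\qquad M=nT,\qquad Q=S(N+M).$$

For fixed $n,r,E$, the count $S(K+T)$ used in [1] is within a constant factor of $Q$.

## III. Complexity Analysis of FedAvg-PO

We work under the first three assumptions of [1]. Its fourth assumption always holds with $\alpha=n$, and we do not use it.

**Assumption 1 (Smoothness).** *For every $\xi$, the function $\ell(\xi,\cdot)$ is $L$-smooth.*

**Assumption 2 (Bounded Variance).** *For every $i$ and $w$, the vector $\nabla\ell(\xi,w)$ with $\xi\sim\mathcal D_i$ has mean $\nabla f_i(w)$ and variance at most $\sigma^2$. Distinct samples are independent.*

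**Assumption 3 (Non-negativity).** *Each $f_i$ is non-negative.*

Fix $n,r,E$ and $L,\Delta,\sigma>0$. An *instance* is a problem (1), in any dimension, that satisfies these assumptions and has $f(w_0)\le\Delta$. *Failure* is the event $\|\nabla f(\widetilde w^*)\|^2>\varepsilon$. The letters $c,C$ denote positive universal constants that may change from line to line; subscripted constants stay fixed.

Let $\rho=\frac{n-r}{r(n-1)}$, with $\rho=0$ when $r=n$, and define

$$\Gamma=1+\frac{\rho rEL\Delta}{\sigma^2},\quad \lambda_1=\rho+\frac{\sigma^2}{rEL\Delta},\quad \lambda_2=1+\frac{\sigma^2}{EL\Delta},\quad K_0=\frac{\lambda_2^2}{\lambda_1^3}.$$

The error levels of the two phases are

$$p=\frac1\varepsilon\sqrt{\frac{L\Delta\sigma^2}{N}},\qquad q=\frac{\sigma^2}{M\varepsilon}.$$

For a sufficiently small universal $c_0$, our small-accuracy condition is

$$\varepsilon\le c_0L\Delta\qquad\text{and}\qquad \frac{L\Delta\sigma^2}{\varepsilon^2}\ge n+rE(1+K_0).\tag{4}$$

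**Theorem 1 (Minimum-norm rule).** *Consider Algorithm 1 with the minimum-norm rule.*

*a) If $K\ge K_0$, then the tuning of Proposition 1 satisfies, on every instance and with shared or separate validation,*

$$\text{Prob}\{\text{failure}\}\le(256\sqrt\Gamma\,p)^S+2048\sqrt\Gamma\,Spq.\tag{5}$$

*b) Let $\varepsilon\le c_0L\Delta$. For all $S,K,T$ and every tuning, some instance with identical clients has*

$$\text{Prob}\{\text{failure}\}\ge\max\Big\{(c\min\{1,p\})^S,\ c\min\{1,Sp\}\min\{1,q\}\Big\}.\tag{6}$$

*c) Assume (4) and $\Lambda\le1/\kappa$. Let $Q^*$ be the least cost, over $S,K,T$ and tunings, that guarantees an $(\varepsilon,\Lambda)$-solution on every instance. Then*

$$c\,\mathcal H\le Q^*\le C\,\Gamma\,\mathcal H\log^2(1/\Lambda).$$

*If $\Lambda\le1/\kappa^2$, then $Q^*\le C\Gamma\mathcal H$, and at most six runs are needed to attain this bound.*

*d) Assume (4), and fix $S$ and all problem parameters except $\Lambda$. As $\Lambda\to0$, the least cost is $\Theta(\Lambda^{-\max\{2/S,\,2/3\}})$.*

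*Proof.* We use Propositions 1 and 2, which are proved at the end of this section.

**Part a).** By Proposition 1, $\mathbb E\|\nabla f(\widetilde w_s)\|^2\le\mathcal B:=64\sqrt\Gamma p\varepsilon$. By Markov's inequality and independence, except with probability $(4\mathcal B/\varepsilon)^S$ some index $s_0$ has $\|\nabla f(\widetilde w_{s_0})\|\le\sqrt\varepsilon/2$.

Condition on a candidate list with such an index. Call $s$ *bad* if $\|\nabla f(\widetilde w_s)\|>\sqrt\varepsilon$, and let $Z$ count the bad indices. If a bad $s$ is selected, then $\|g_s\|\le\|g_{s_0}\|$. Hence the estimation error at $s$ or at $s_0$ exceeds $\sqrt\varepsilon/4$.

Each error has second moment at most $\sigma^2/M$, so it exceeds $\sqrt\varepsilon/4$ with probability at most $16q$. The conditional failure probability is therefore at most

$$16q(Z+1)\mathbf 1\{Z\ge1\}\le32qZ.$$

Since $\mathbb EZ\le S\mathcal B/\varepsilon$, we obtain (5).

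**Part b).** Let $c_1,C_0$ be the constants of Proposition 2, and take $c_0\le c_1$. Set

$$v=C_0^2\sqrt\varepsilon,\qquad \pi=\min\Big\{\frac{\sigma^2}{2M^2v^2},\frac1{2M}\Big\}.$$

Let $\chi$ equal each of $\pm Mv$ with probability $\pi/2$, and $0$ otherwise. Apply Proposition 2 with this $\chi$ and $W=\lfloor c_1\kappa\rfloor$ to obtain $f$ and $\zeta$. Give every client the sample loss

$$f(w)+(\zeta+\chi)\langle e_1,w\rangle,$$

where $e_1$ is the first coordinate vector. Assumptions 1–3 hold.

Call a candidate *marked* if the event in (9) holds for it. Candidates are marked independently, each with probability at least $c\min\{1,p\}$. Marked candidates are bad, so the method fails if all are marked. This gives the first term of (6). Also, at least one candidate is marked with probability at least $c\min\{1,Sp\}$.

Since validation is shared, $g_s=\nabla f(\widetilde w_s)+ze_1$ for a single random number $z$ that is independent of the candidates. With probability at least $M\pi/4$, exactly one validation copy of $\chi$ is nonzero, and it is positive. Independently, the validation copies of $\zeta$ have a non-negative sum with probability at least $1/2$, by symmetry. Thus

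$$\text{Prob}\{z\ge v\}\ge M\pi/8\ge c\min\{1,q\}.$$

Now observe that

$$\|g_s\|^2-z^2=\|\nabla f(\widetilde w_s)\|^2+2z\,\partial_1f(\widetilde w_s).$$

Let $z\ge v$. For a marked candidate, the right side is at most $C_0^2\varepsilon-4z\sqrt\varepsilon\le-3z\sqrt\varepsilon$. For a candidate that is not bad, it is at least $-2z\sqrt\varepsilon$. So the method fails whenever $z\ge v$ and a marked candidate exists. This gives the second term.

**Part c).** By (6), any valid choice has $c\min\{1,p\}\min\{1,q\}\le\Lambda$. Since $\Lambda\le c_0$, for small $c_0$ this excludes having both $p>1$ and $q>1$. Three cases remain.

- If $p,q\le1$, then $\sqrt N M\ge c\sqrt\kappa\,(\sigma^2/\varepsilon)^{3/2}/\Lambda$. Hence $N+M\ge c\mathcal H$.
- If $p>1$, then $M\ge c\sigma^2/(\varepsilon\Lambda)\ge c\mathcal H$, because $\kappa\Lambda\le1$.
- If $q>1$, then $N\ge c\kappa\sigma^2/(\varepsilon\Lambda^2)\ge c\mathcal H$.

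For the upper bound, put $b=(\kappa\Lambda)^{1/3}/2\le1/2$ and choose

$$S=\Big\lceil\frac{\log(2/\Lambda)}{\log(1/b)}\Big\rceil,\qquad K=\Big\lceil\frac{512^2\,\Gamma\mathcal H}{rE}\Big\rceil,\qquad T=\Big\lceil\frac{8S\mathcal H}{n}\Big\rceil.$$

We have $\mathcal H\ge L\Delta\sigma^2/\varepsilon^2$. So (4) gives $K\ge K_0$ and shows that rounding costs only a constant factor.

These choices give $256\sqrt\Gamma p\le b$. The right side of (5) is then at most $b^S+8Sbq\le\Lambda$, and $Q\le C(\Gamma S+S^2)\mathcal H$. In all cases $S\le\lceil\log_2(2/\Lambda)\rceil$. If $\Lambda\le\kappa^{-2}$, then $b\le\Lambda^{1/6}/2$, so $S\le6$.

**Part d).** The first term of (6) forces $N=\Omega(\Lambda^{-2/S})$, and part c) forces $Q=\Omega(\Lambda^{-2/3})$. Conversely, by (5) it suffices to take $K$ and $T$ to be large constant multiples of $\Lambda^{-\max\{2/S,2/3\}}$. ■

The proof of b) needs only one marked candidate. The lower bound $c\min\{1,p\}\min\{1,q\}$ therefore persists even if all the other candidates are replaced by exact stationary points. The next result shows that the selection rule can be repaired.

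**Theorem 2 (Central rule).** *Assume (4) and $\Lambda\le1/2$. Run Algorithm 1 with shared validation, the central rule, the tuning of Proposition 1, and*

$$S=\lceil23\log(2/\Lambda)\rceil,\qquad K=\lceil C_1\lambda_1\kappa^2\rceil,\qquad T=\Big\lceil C_2\frac{\sigma^2+L\Delta}{n\varepsilon}\log\frac{4S}\Lambda\Big\rceil$$

*for suitable universal $C_1,C_2$. On every instance it returns an $(\varepsilon,\Lambda)$-solution, and*

$$Q=\mathcal O\Big(\frac{\Gamma L\Delta\sigma^2}{\varepsilon^2}\log\frac1\Lambda+\frac{\sigma^2+L\Delta}{\varepsilon}\log^2\frac1\Lambda\Big).$$

*Proof.* We have $rE\lambda_1\kappa^2=\Gamma L\Delta\sigma^2/\varepsilon^2$. Together with (4), this gives $K\ge K_0$ and the cost bound. Proposition 1 gives

$$\mathbb E\|\nabla f(\widetilde w_s)\|^2\le64\varepsilon/\sqrt{C_1},\qquad \mathbb E\|\widetilde w_s-w_0\|^2\le C\kappa\Delta/L.$$

Call a candidate *typical* if $\|\nabla f(\widetilde w_s)\|\le\sqrt\varepsilon/8$ and $\|\widetilde w_s-w_0\|\le D$. Choose $C_1$, and then $D^2=C\kappa\Delta/L$, large enough that each candidate is typical with probability at least $9/10$.

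By Hoeffding's inequality, fewer than $S/4$ candidates are atypical, except with probability $e^{-0.045S}\le\Lambda/2$. Condition on such a list. Every candidate in $\mathcal K$ then lies within $D$ of $w_0$, and more than half of them are typical.

Let $\mathcal E(w)$ be the validation average at $w$ minus $\nabla f(w)$. The vector $\mathcal E(w_0)$ is used only in the analysis and may be very large. For $s\in\mathcal K$, we can write

$$\mathcal E(\widetilde w_s)-\mathcal E(w_0)=\frac1M\sum_{j=1}^MY_j$$

with independent mean-zero $Y_j$. Assumption 1 gives $\|Y_j\|\le2LD$, and Assumption 2 gives $\mathbb E\|Y_j\|^2\le4\sigma^2$.

We use Bernstein's inequality in Hilbert space [16]. For independent mean-zero vectors with $\|Y_j\|\le b$ and $\sum_j\mathbb E\|Y_j\|^2\le V$, it states that

$$\text{Prob}\Big\{\Big\|\sum_jY_j\Big\|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).$$

Take $t=M\sqrt\varepsilon/8$ and note that $LD\sqrt\varepsilon\le CL\Delta$. For large $C_2$, except with probability $2S\exp(-cM\varepsilon/(\sigma^2+L\Delta))\le\Lambda/2$,

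$$\|g_s-\mathcal E(w_0)-\nabla f(\widetilde w_s)\|\le\sqrt\varepsilon/8\quad\text{for all }s\in\mathcal K.\tag{7}$$

Under (7), each typical $s\in\mathcal K$ has $\|g_s-\mathcal E(w_0)\|\le\sqrt\varepsilon/4$, and hence $R_s\le\sqrt\varepsilon/2$. The selected index $s^*$ therefore also has $R_{s^*}\le\sqrt\varepsilon/2$. Two majorities intersect, so $g_{s^*}$ lies within $\sqrt\varepsilon/2$ of some typical $g_s$. Thus $\|g_{s^*}-\mathcal E(w_0)\|\le3\sqrt\varepsilon/4$, and (7) gives $\|\nabla f(\widetilde w^*)\|\le7\sqrt\varepsilon/8$. ■

**Theorem 3 (Separate validation).** *Let $\varepsilon\le\min\{c_0L\Delta,\sigma^2\}$, and use separate validation. For all $S,K,T$ and every tuning, there is an instance with identical clients and $d\le2$ with the following property. Every possibly randomized selection rule that depends only on $(g_1,\dots,g_S)$ fails with probability at least $cQ^{-3/2}$.*

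*Proof.* Apply Proposition 2 with $W=1$ and $\chi=0$ to obtain $f$, $\zeta$ and $v^*$. Let $\mu$ be the resulting law of $\nabla f(\widetilde w)$. It is supported in the ball of radius $C_0\sqrt\varepsilon$. Since $\varepsilon\le\sigma^2$, it satisfies $\mu(\{v^*\})\ge c/\sqrt Q$.

Set

$$\pi=\min\Big\{\frac{\sigma^2}{8C_0^2M^2\varepsilon},\frac1{2Q}\Big\}.$$

Independently declare each sample *active* with probability $\pi$. An active sample adds $\pm M(Z-v^*)$ to the gradient, where the sign is uniform and $Z\sim\mu$ is independent of everything else. This extra noise has mean zero and variance at most $\sigma^2/2$. All noise comes from linear terms in the sample loss, so Assumptions 1–3 hold.

Let $A_s$ be the event that:

- exactly one of the $Q$ samples is active;
- this sample is a validation sample of candidate $s$ and has positive sign;
- $\nabla f(\widetilde w_s)=v^*$.

The events $A_s$ are disjoint. Each has probability

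$$\tfrac12M\pi(1-\pi)^{Q-1}\mu(\{v^*\})\ge cQ^{-3/2},$$

because $M\pi\ge c/Q$ and $(1-\pi)^{Q-1}\ge1/2$.

Write $\bar\zeta_t$ for the validation average of $\zeta$ at candidate $t$. Given $A_s$, we have $g_s=Z+\bar\zeta_se_1$, and $g_t=\nabla f(\widetilde w_t)+\bar\zeta_te_1$ for $t\ne s$. These $S$ vectors are independent and identically distributed, with a law that does not depend on $s$. Consequently,

$$\sum_{s=1}^S\text{Prob}\{\text{the rule selects }s\mid A_s\}=1.$$

Selecting $s$ on $A_s$ is a failure, since $\|v^*\|\ge2\sqrt\varepsilon$. The claim follows. ■

It remains to prove the two statements about a single run.

**Proposition 1 (Moments of one run).** *Let $K\ge K_0$ and $\gamma=1/(8\sqrt{\lambda_1K})$. Take $\eta_k=\gamma/(LE)$, and let $\mathbb P$ be uniform on $\{0,\dots,K-1\}$. On every instance, the output $\widetilde w$ of one run satisfies*

$$\mathbb E\|\nabla f(\widetilde w)\|^2\le\frac{8L\Delta}{\gamma K}=64\sqrt\Gamma p\varepsilon,\qquad \mathbb E\|\widetilde w-w_0\|^2\le\frac{25(1+\gamma K)\Delta}L.$$

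*Proof.* Dividing the losses by $L$, we may take $L=1$. The condition $K\ge K_0$ gives $\lambda_2\gamma^3K\le1/512$, and so $\gamma\le1/8$.

Condition on $w_k$, and let $D_i$ be the largest root-mean-square distance of client $i$'s local iterates from $w_k$. Then

$$D_i\le\gamma(\|\nabla f_i(w_k)\|+D_i)+\gamma\sigma/\sqrt E,$$

so $D_i^2\le3\gamma^2(\|\nabla f_i(w_k)\|^2+\sigma^2/E)$. Smoothness and non-negativity give $\|\nabla f_i\|^2\le2f_i$.

Write the round as

$$w_{k+1}=w_k-\gamma(\nabla f(w_k)+b_k+m_k).$$

Here $b_k$ averages the differences between the exact gradients at the local iterates and at $w_k$. The term $m_k$ collects the client-sampling error and the oracle noise, and has conditional mean zero. If $\mathbb Ef(w_k)\le2\Delta$, then

$$\mathbb E\|b_k\|^2\le12\lambda_2\gamma^2\Delta,\qquad \mathbb E\|m_k\|^2\le4\rho\Delta+\frac{\sigma^2}{rE}\le4\lambda_1\Delta.\tag{8}$$

Smoothness, Young's inequality and $\gamma\le1/8$ now give

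$$\begin{aligned}\mathbb Ef(w_{k+1})&\le\mathbb Ef(w_k)-\frac\gamma4\mathbb E\|\nabla f(w_k)\|^2+\gamma\,\mathbb E\|b_k\|^2+\frac{3\gamma^2}2\mathbb E\|m_k\|^2\\&\le\mathbb Ef(w_k)-\frac\gamma4\mathbb E\|\nabla f(w_k)\|^2+\frac\Delta K.\end{aligned}$$

By induction, $\mathbb Ef(w_k)\le2\Delta$ for all $k\le K$. Summing gives $\sum_{k<K}\mathbb E\|\nabla f(w_k)\|^2\le8\Delta/\gamma$, which is the first claim.

For the second claim, sum the updates. Apply Cauchy–Schwarz to the gradients and to the $b_k$, and use the orthogonality of the $m_k$. With (8), this gives

$$\mathbb E\|w_k-w_0\|^2\le3\big(8\gamma K+12\lambda_2\gamma^4K^2+4\lambda_1\gamma^2K\big)\Delta\le25(1+\gamma K)\Delta.\qquad ■$$

**Proposition 2 (Poor candidates under every tuning).** *There are universal $c_1,C_0>0$ with the following property. Fix a tuning, an integer $1\le W\le c_1\kappa$, and the law of a real random variable $\chi$. There exist an $L$-smooth $f\ge0$ in dimension $d\le W+1$ with $f(w_0)\le\Delta$, and a symmetric real random variable $\zeta$ with $\mathbb E\zeta^2\le\sigma^2/2$, such that the following holds.*

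*If every oracle call returns $\nabla f(w)+(\zeta+\chi)e_1$, with fresh independent copies of $\zeta$ and $\chi$, then*

$$\text{Prob}\big\{\partial_1f(\widetilde w)=-2\sqrt\varepsilon,\ \|\nabla f(\widetilde w)\|\le C_0\sqrt\varepsilon\big\}\ge c\min\Big\{1,\sqrt{\frac{W\sigma^2}{\varepsilon N}}\Big\}.\tag{9}$$

*If $W=1$, then $\|\nabla f\|\le C_0\sqrt\varepsilon$ everywhere, and the event in (9) may be replaced by $\nabla f(\widetilde w)=v^*$ for a fixed vector $v^*$ with first coordinate $-2\sqrt\varepsilon$.*

*Proof.* The output round tends to follow either long steps or short steps. After long steps, one rare sample can move the model onto a slope. Short steps cover little total time, so slopes can be scheduled to appear when the output is likely to be drawn.

**Step 1: Scaling.** Let $\delta\le1/32$ be a small universal constant, fixed below. Put $a=2\sqrt\varepsilon/\delta$ and $\varsigma=\sigma/a$. We will construct a $2$-smooth function $F$ with $0\le F\le10W$ and a starting point $z_0$, and set

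$$f(w)=\frac{4a^2}LF\Big(z_0+\frac{L(w-w_0)}{4a}\Big).$$

Then $f$ is $L$-smooth and $\nabla f=a\nabla F$. Also $f\le\Delta$ when $c_1=\delta^2/160$. FedAvg on $f$ becomes FedAvg on $F$ with rates $\eta_kL/4\le1/2$ and with the noise divided by $a$. We work in these units from now on.

Put $p_W=\sqrt{W\varsigma^2/N}$. Our goal is to have $\partial_1F=-\delta$ and $\|\nabla F\|\le C$ at the output, with probability at least $c\min\{1,p_W\}$.

Number the local steps consecutively by $j=0,\dots,J-1$, where $J=EK$. Let $h_j\le1/2$ be their sizes, and define the *time* $t_j=\sum_{l<j}h_l$. We regard $\mathbb P$ as the law of the index $Ek^*$.

Let $\bar x_j$ be the mean first coordinate of the $r$ active local models after $j$ steps. Aggregation does not change it. For $l\le j$, define

$$X_{l,j}=\bar x_l-\sum_{l\le j'<j}\ \sum_{i=1}^r\frac{h_{j'}}r(\zeta_{j',i}+\chi_{j',i}).$$

Both constructions below satisfy $|\partial_1F|\le2\delta$ everywhere. Therefore

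$$|\bar x_j-X_{l,j}|\le1/4\qquad\text{whenever }t_j-t_l\le4.\tag{10}$$

Fix a smooth $4$-periodic function $\psi$ with $|\psi|\le1$, $|\psi'|\le1$, and $\psi'=-1$ on $[0,1]$. Let $\mathcal A=[1/4,3/4]+4\mathbb Z$. Then $\psi'=-1$ at every point within $1/4$ of $\mathcal A$.

**Step 2: Two kinds of schedules.** Set $h_*=\sqrt{Wr/(\varsigma^2J)}$, so that

$$\frac{\varsigma^2h_*}r=\frac W{Jh_*}=p_W.\tag{11}$$

Call step $j$ *long* if $h_j\ge h_*$, and *short* otherwise. For integers $m\ge0$, define the block $I_m=\{0\le j\le J:m\le t_j<m+1\}$. A nonempty block $I_m$ is *fast* if $m\ge1$ and the long steps in $I_{m-1}$ have total size at least $1/4$. The other nonempty blocks are *slow*.

If $m\ge1$ and $I_m$ is nonempty, the steps in $I_{m-1}$ have total size between $1/2$ and $3/2$. Each slow block other than $I_0$ is thus preceded by a block whose short steps total at least $1/4$. All short steps together total at most $Jh_*$. So there are at most $1+4Jh_*$ slow blocks.

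**Step 3: The fast blocks have $\mathbb P$-mass at least $1/2$.** Take $F(x)=\delta(1+\psi(x))$ on $\mathbb R$ and $z_0=0$. For small $\delta$, this function is $2$-smooth.

Let $\theta=\min\{1,p_W/32\}$. Give $\zeta$ the density $\theta/u^2$ on $8r\le|u|\le8r/h_*$, and put its remaining mass at $0$. The density has total mass at most $1/4$. By (11), $\mathbb E\zeta^2\le16\theta r/h_*\le\varsigma^2/2$.

Fix an output index $j$ in a fast block $I_m$, and let $l=\min I_{m-1}$. Consider the pairs $\alpha=(j',i)$ in which $j'\in I_{m-1}$ is a long step. Put

$$D_\alpha=-h_{j'}\zeta_{j',i}/r,\qquad \nu_\alpha=\theta h_{j'}/r.$$

Since $h_*\le h_{j'}\le1/2$, the variable $D_\alpha$ has density $\nu_\alpha/u^2$ on all of $[4,8]$. Moreover, $\theta/4\le\sum_\alpha\nu_\alpha\le3/2$. Hence, for each $\alpha$, with probability at least $13/16$ none of the other $D_{\alpha'}$ lies in $[4,8]$.

The variable $D_\alpha$ enters $X_{l,j}$ as a summand and is independent of all the other summands. Condition on those summands. The values of $D_\alpha$ in $[4,8]$ that put $X_{l,j}$ in $\mathcal A$ form a set of length $1/2$. This set has probability at least $\nu_\alpha/128$.

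The events that $\alpha$ is the only pair with $D_\alpha\in[4,8]$ are disjoint. Therefore

$$\text{Prob}\{X_{l,j}\in\mathcal A\}\ge\frac{13}{16}\sum_\alpha\frac{\nu_\alpha}{128}\ge c\theta.$$

By (10), $F'(\bar x_j)=-\delta$ on this event. Averaging over the output index proves all claims in this case.

**Step 4: The slow blocks have $\mathbb P$-mass at least $1/2$.** Take $\zeta=0$. Choose the residue class modulo $40$ in which the slow blocks have the most mass. Within it, choose the $W$ heaviest slow blocks, or all of them if there are fewer. Let $\mathcal M$ be the set of their labels. By Step 2 and (11),

$$\mathbb P\Big(\bigcup_{m\in\mathcal M}I_m\Big)\ge\frac1{80}\min\Big\{1,\frac W{1+4Jh_*}\Big\}\ge c\min\{1,p_W\}.\tag{12}$$

We give each chosen block a noise-free coordinate $y_m$, which acts as a clock. Define

$$u(y)=\max\{0,\min\{y,1,9-y\}\},\qquad U(y)=\int_y^\infty u(t)\,dt.$$

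Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in $[1,8]$, and equal to $1$ on $[2,7]$. For phases $\omega_m\in[0,4)$, set

$$G(x,y)=\frac{\sum_{m\in\mathcal M}\phi(y_m)^2\,\psi(x+\omega_m)}{1+\sum_{m\in\mathcal M}\phi(y_m)^2},\qquad F(x,y)=\sum_{m\in\mathcal M}U(y_m)+2\delta\big(1+G(x,y)\big).$$

Then $0\le F\le10W$ and $|\partial_xF|\le2\delta$.

To check smoothness, write $G=\Pi(v)^\top\Psi(x)\Pi(v)$, where

$$v=(\phi(y_m))_m,\qquad \Pi(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad \Psi(x)=\operatorname{diag}(\psi(x+\omega_m)).$$

The maps $\Pi$ and $\Psi$ and their first two derivatives are bounded in operator norm, independently of the dimension. The first two derivatives of the coordinatewise map $y\mapsto v$ are bounded in the same way. Hence $\|\nabla G\|\le C$ and $\|\nabla^2G\|\le C$. Fix $\delta$ small enough that $F$ is $2$-smooth and $2\delta\|\nabla G\|\le1/2$. Note also that $\partial_{y_m}G=0$ whenever $\phi'(y_m)=0$.

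Start from $x=0$, and initialize the clocks as follows.

- For $m\ge3$, let $l_m$ be the first index with $t_{l_m}\ge m-3$. Start from $y_m=\prod_{j<l_m}(1+h_j)^{-1}$.
- For $m<3$, put $l_m=0$ and start from $y_m=2$.

The following facts hold for every realization of the noise. Each resulting bound holds for all local models and is preserved by averaging.

1. Before index $l_m$, step $j$ multiplies $y_m$ by $1+h_j$. For $m\ge3$, the clock thus equals $1$ at index $l_m$, and $0<y_m\le e^{-(t_{l_m}-t_j)/2}$ at each earlier index $j$.
2. While $y_m\in[1,8]$, step $j$ increases it by between $h_j/2$ and $3h_j/2$. For $j\in I_m$, the elapsed time $t_j-t_{l_m}$ lies in $[5/2,4]$ if $m\ge3$, and in $[0,3]$ if $m<3$. In both cases, $y_m\in[2,7]$ at index $j$.
3. From index $l_m$ on, $y_m$ stays in $[1,9)$, and step $j$ multiplies $9-y_m$ by at most $1-h_j/16$. On $[1,8]$ this follows from fact 2, and on $[8,9)$ the factor is exactly $1-h_j$. Hence $9-y_m\le8e^{-(t_j-t_{l_m})/16}$.

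Fix an output index $j\in I_m$ with $m\in\mathcal M$. Every other label $m'\in\mathcal M$ has $|m'-m|\ge40$. By facts 1 and 3, at index $j$ we have $y_{m'}\notin[1,8]$ and $u(y_{m'})\le Ce^{-|m'-m|/16}$. By fact 2, $\phi(y_m)=1$ and $\phi'(y_m)=0$. At the output, therefore,

$$\partial_xF=\delta\,\psi'(\bar x_j+\omega_m),\qquad \partial_{y_m}F=-1,\qquad \|\nabla F\|\le C.\tag{13}$$

Finally, draw the phases independently and uniformly from $[0,4)$. Every gradient used before index $l_m$ is evaluated at a point with $y_m<1$, where $F$ does not depend on $\omega_m$. So $X_{l_m,j}$ is independent of $\omega_m$, and

$$\text{Prob}\{X_{l_m,j}+\omega_m\in\mathcal A\}=1/8.$$

On this event, (10) and (13) give $\partial_xF=-\delta$. By (12), the bound (9) holds on average over the phases, and hence for some fixed choice of them.

If $W=1$, there is a single clock. Then $\|\nabla F\|\le2$ everywhere, and the gradient on the event above is exactly $(-\delta,-1)$. ■

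## IV. Conclusion

Under bounded variance and predetermined learning rates of at most $2/L$, the best-tuned `FedAvg-PO` has confidence exponent $2/3$. The exponent comes from the product of two rare events: a poor candidate, with probability of order $N^{-1/2}$, and a misleading validation average, with probability of order $M^{-1}$. With smooth sample losses and shared validation, the large part of the validation error is common to nearby candidates, and the central rule cancels it.

Our lower bounds do not cover data-dependent learning rates or clipped updates. Under partial participation, the factor $\Gamma$ remains between the bounds of Theorem 1. Theorem 3 leaves open what separate validation can achieve when the rule may also inspect the candidates themselves.
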